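# Interacting Particle Systems on Networks: a short proof of asymptotic normality for the ORALS estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network and the interaction kernel of a particle system can be estimated together by a linear regression followed by two sweeps of alternating least squares. Lang, Wang, Lu and Maggioni introduced this estimator, called ORALS, and showed that coercivity makes it consistent and asymptotically normal. We give a short, self-contained proof of their theorem. A null-space argument replaces the eigenvalue and concentration estimates, and a single orthogonality relation replaces the error expansions of the successive iterates. The proof covers any number of observation times and any fixed number of sweeps, and the basis functions need be neither bounded nor orthonormal. We also show that the word "centered" in the original statement must be read asymptotically.

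## 1 Introduction

When a system of agents is observed only through its trajectories, there are often two unknowns: a network of weights and a law of pairwise interaction. They enter the dynamics through their product, so fitting both is a nonconvex problem. The ORALS algorithm of Lang, Wang, Lu and Maggioni [LWLM24] first estimates the product by operator regression and then factorizes it by alternating least squares (ALS). Their main theorem [LWLM24, Theorem 3.7] describes the large-sample behavior of both stages. This note gives a simpler proof of that theorem.

### 1.1 Problem setup

There are $N\ge2$ agents in $\mathbb R^d$, with state $\mathbf X_l=(X_l^1,\dots,X_l^N)$ at time $l\Delta t$. Write $r_{ij}(l)=X_l^j-X_l^i$. As in the original theorem, the states follow the Euler–Maruyama scheme

$$
\Delta X_l^i:=X_{l+1}^i-X_l^i=\Delta t\sum_{j\ne i}a_{ij}\Phi_*(r_{ij}(l))+\sigma\sqrt{\Delta t}\,W_l^i,\qquad 0\le l<L. \tag{1.1}
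$$

Here $\sigma\ge0$ and $\mathbf X_0\sim\mu^{\otimes N}$. The $W_l^i$ are standard Gaussian vectors, independent of one another and of $\mathbf X_0$. The true weights of agent $i$ form a nonnegative column vector $a_i=(a_{ij})_{j\neq i}$ of Euclidean norm $|a_i|=1$. The true kernel $\Phi_*$ belongs to $\mathcal H=\operatorname{span}\{\psi_1,\dots,\psi_p\}$, where the Borel functions $\psi_k:\mathbb R^d\to\mathbb R^d$ are known. Its coefficient vector is $c_*\in\mathbb R^p$.

**Problem statement.** We observe $M$ independent trajectories of (1.1), marked by a superscript $m$. We seek the limit law of the ORALS estimator of $(a_1,\dots,a_N,c_*)$ as $M\to\infty$, with all other parameters fixed.

### 1.2 Main results: a null space and one derivative

Theorem 3.4 gives almost sure convergence and Gaussian limits for both stages. Its proof, in Appendix A, uses no result of [LWLM24]. The two arguments compare as follows.

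| Step | Proof in [LWLM24] | Present proof |
|---|---|---|
| Inverting the normal matrix | Variance lemma, eigenvalue bound, matrix Bernstein inequality, Borel–Cantelli lemma | Its almost sure limit has no null vector |
| Regression error | Central limit theorem and Slutsky's theorem | The same, jointly over the agents |
| Factorization error | Three successive expansions and a lemma on their remainders | One differentiation, valid for every sweep |

**Contributions.**

1. We prove invertibility without any estimate, and for every $L$. The original argument is written for $L=1$. It applies coercivity to one neighbor at a time, although the hypothesis controls only an average over neighbors. Exchangeability justifies this at time zero, but the network generally destroys exchangeability afterwards. Our argument needs only to compare null sets.
2. We analyze all ALS iterates at once. With $P_i=I-a_ia_i^{\mathrm T}$, the identity $P_ia_i=0$ removes the error of the kernel from the network update. Its transpose removes the error of the network from the kernel update. No error has to be carried from one step to the next.

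### 1.3 Related work

**Joint inference and coercivity.** The model, the estimator, the coercivity condition and the limit formulas are due to [LWLM24], which contains the only earlier proof that we know. We keep its treatment of the regression noise and its idea of adding conditional variances over neighbors; see also [WSL23]. Coercivity for homogeneous systems is studied in [LLM+21, LMT22]. The sequel [LWLM26] treats several interaction types and obtains error bounds under a restricted isometry assumption.

**Regression followed by factorization.** This strategy is classical for Hammerstein systems [Bai98]. For matrix autoregression, [CXY21, Theorem 2] gives a central limit theorem for the best rank-one approximation of a least squares estimate. That result concerns an exact singular value decomposition rather than finitely many row-normalized sweeps.

**Few steps of alternating least squares.** ALS is known to factorize a matrix of exactly the target rank in one sweep; see [ORU18, Remark 3.4], and [BL04] for a related one-step result. The rotation argument of [CHLZ23, Section 3] uses the fact that an error in one factor merely rescales the other, to first order. Lemma A.1 combines these ideas with the delta method. The cancellation in it is an instance of what statisticians call Neyman orthogonality.

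## 2 The ORALS algorithm

### 2.1 Operator regression

Let $Z_i=a_ic_*^{\mathrm T}\in\mathbb R^{(N-1)\times p}$, and let $z_i=\operatorname{Vec}(Z_i)$ be the vector of its entries. Define $A_{i,l}\in\mathbb R^{d\times(N-1)p}$ by

$$
A_{i,l}\operatorname{Vec}(U)=\Delta t\sum_{j\ne i}\sum_{k=1}^pU_{jk}\psi_k(r_{ij}(l)).
$$

Then (1.1) is the linear model

$$
\Delta X_l^i=A_{i,l}z_i+\sigma\sqrt{\Delta t}\,W_l^i. \tag{2.1}
$$

The first stage returns a minimizer $\widehat z_{i,M}=\operatorname{Vec}(\widehat Z_{i,M})$ of $z\mapsto\sum_{m,l}|\Delta X_l^{i,m}-A_{i,l}^mz|^2$, say the one of least norm. The normal matrix and its mean are

$$
\overline A_{i,M}=\frac1M\sum_{m=1}^M\sum_{l=0}^{L-1}(A_{i,l}^m)^{\mathrm T}A_{i,l}^m,
\qquad
\overline A_{i,\infty}=\sum_{l=0}^{L-1}\mathbb E[A_{i,l}^{\mathrm T}A_{i,l}]. \tag{2.2}
$$

### 2.2 Alternating least squares

Given matrices $Y=(Y_1,\dots,Y_N)$, consider the loss $\sum_i\|Y_i-b_ic^{\mathrm T}\|_F^2$. A sweep minimizes it over the $b_i$, normalizes each $b_i$, and then minimizes over $c$. Starting from $c^0=c_0$, this gives

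$$
b_i^\tau=\frac{Y_ic^{\tau-1}}{|Y_ic^{\tau-1}|},
\qquad
c^\tau=\frac1N\sum_{i=1}^NY_i^{\mathrm T}b_i^\tau,
\qquad \tau\ge1. \tag{2.3}
$$

We regard $b_i^\tau$ and $c^\tau$ as functions of $Y$, set to zero if a denominator vanishes. The estimators $\widehat a_i^{M,\tau}$ and $\widehat c^{M,\tau}$ are their values at $\widehat Z_M=(\widehat Z_{i,M})_i$.

## 3 Theoretical guarantees

### 3.1 Exploration measure and coercivity

The *exploration measure* $\rho_L$ is the average of the laws of $r_{ij}(l)$ over $i\ne j$ and $0\le l<L$. Let $\mathcal F_0^i$ be the $\sigma$-algebra generated by $X_0^i$. For $l\ge1$, let $\mathcal F_l^i$ be generated by $(\mathbf X_{l-1},X_l^i)$.

**Definition 3.1** (Kernel coercivity [LWLM24]). The *interaction kernel coercivity condition* holds on $\mathcal H\subset L^2(\rho_L)$ if there is $\gamma>0$ such that, for every $i$ and every $\Phi\in\mathcal H$,

$$
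\frac1{L(N-1)}\sum_{l=0}^{L-1}\sum_{j\ne i}\mathbb E\Big[\operatorname{tr}\operatorname{Cov}\big(\Phi(r_{ij}(l))\mid\mathcal F_l^i\big)\Big]\ge\gamma\|\Phi\|_{L^2(\rho_L)}^2. \tag{3.1}
$$

**Assumption 3.2.** The functions $\psi_1,\dots,\psi_p$ are linearly independent elements of $L^2(\rho_L)$.

This is weaker than the original assumption of a bounded orthonormal basis. It makes each $A_{i,l}$ square integrable, since the law of $r_{ij}(l)$ is at most $LN(N-1)\rho_L$.

### 3.2 Invertibility of the normal matrix

Coercivity enters only through the next statement, proved in Appendix A.1.

**Proposition 3.3.** Under Assumption 3.2 and condition (3.1), every $\overline A_{i,\infty}$ is positive definite.

### 3.3 Consistency and asymptotic normality

**Theorem 3.4.** Let the data follow (1.1), and suppose that Assumption 3.2 and condition (3.1) hold.

**(i)** The errors $\xi_{i,M}=\widehat z_{i,M}-z_i$ tend to zero almost surely. Jointly in $i$,

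$$
\sqrt M\,\xi_{i,M}\xrightarrow{d}\operatorname{Vec}(\Xi_i)\sim\mathcal N\big(0,\sigma^2\Delta t\,\overline A_{i,\infty}^{-1}\big),
$$

where the random matrices $\Xi_1,\dots,\Xi_N$ are independent.

**(ii)** Let $c_0$ be any vector with $c_*^{\mathrm T}c_0\ne0$, and put $s=\operatorname{sgn}(c_*^{\mathrm T}c_0)$. For each $\tau\ge1$, we have $\widehat c^{M,\tau}\to sc_*$ and $\widehat a_i^{M,\tau}\to sa_i$ almost surely. Moreover,

$$
\sqrt M\,(\widehat c^{M,\tau}-sc_*)\xrightarrow{d}\frac1N\sum_{i=1}^N\Xi_i^{\mathrm T}a_i\qquad(\tau\ge1), \tag{3.2}
$$

$$
\sqrt M\,(\widehat a_i^{M,\tau}-sa_i)\xrightarrow{d}\frac{\Xi_ic_*-(a_i^{\mathrm T}\Xi_ic_*)a_i}{|c_*|^2}\qquad(\tau\ge2). \tag{3.3}
$$

The proof is in Appendix A.2. The original theorem takes $\tau=1$ in (3.2) and $\tau=2$ in (3.3).

**Remark 3.5** (Reading the original statement). Three points in [LWLM24, Theorem 3.7] need care.

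* *Normalization.* Its covariance formula holds with the normal matrix (2.2). If one divides by $ML$ instead, as in the appendix of that paper, the covariance needs an extra factor $1/L$.
* *Centering.* It calls $\xi_{i,M}$ centered. Our proof shows that $\xi_{i,M}$ is an average of centered i.i.d. vectors up to $o_{\mathbb P}(M^{-1/2})$. The literal claim $\mathbb E\xi_{i,M}=0$ is false in general, even under the original hypotheses (Example B.1).
* *Nonnegativity.* Its proof uses the updates (2.3), whereas the algorithm in that paper also constrains the weights to be nonnegative. The theorem must refer to (2.3), since nonnegative vectors cannot converge to $-a_i$. Proposition B.2 treats the constrained updates as well.

## 4 Conclusion

Beyond the classical limit theorems, the asymptotics of ORALS rest on two facts. Coercivity rules out null vectors of the limiting normal matrix, and each ALS update is insensitive, to first order, to the error in the preceding one. The argument is asymptotic. It does not give the finite-sample singular value bounds stated separately in [LWLM24, Proposition 3.6], and it shows that the theorem does not need them.

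## Appendix A. Theoretical analysis

We use the strong law of large numbers, the central limit theorem for i.i.d. vectors, Slutsky's theorem and the delta method [vdV98, Theorem 3.1]. The last states that if $F$ is differentiable at $x$ and $\sqrt M(x_M-x)\xrightarrow{d}G$, then $\sqrt M(F(x_M)-F(x))\xrightarrow{d}F'(x)G$.

### A.1 Coercivity excludes null vectors

**Proof of Proposition 3.3.** Fix $i$. Given $\mathcal F_l^i$, the vectors $r_{ij}(l)$, $j\ne i$, are independent. Indeed, for $l=0$ they are i.i.d. samples of $\mu$ shifted by $-X_0^i$. For $l\ge1$, each is an $\mathcal F_l^i$-measurable vector plus $\sigma\sqrt{\Delta t}\,W_{l-1}^j$, and $(W_{l-1}^j)_{j\ne i}$ is independent of $\mathcal F_l^i$.

For fixed $l$, their conditional laws $\nu_{j,l}$ are therefore all equal, or all nondegenerate Gaussians, or all point masses. In each case,

$$
\text{a function that is a.e. constant for one }\nu_{j,l}\text{ is a.e. constant for every }\nu_{j',l}. \tag{A.1}
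$$

Suppose that $u=\operatorname{Vec}(U)$ satisfies $u^{\mathrm T}\overline A_{i,\infty}u=0$, and put $f_j=\sum_kU_{jk}\psi_k$. Then $\sum_{j\ne i}f_j(r_{ij}(l))=0$ almost surely for every $l$. Variances of independent vectors add, so

$$
\sum_{j\ne i}\operatorname{tr}\operatorname{Cov}\big(f_j(r_{ij}(l))\mid\mathcal F_l^i\big)=0.
$$

Thus, almost surely, $f_j$ is a.e. constant for $\nu_{j,l}$, and hence for every $\nu_{j',l}$ by (A.1). The left side of (3.1) therefore vanishes at $\Phi=f_j$. It follows that $f_j=0$ in $L^2(\rho_L)$ for every $j$, so $U=0$. ∎

### A.2 Convergence of the two stages

**Proof of Theorem 3.4(i).** Put $S_i=\sum_lA_{i,l}^{\mathrm T}W_l^i$. The noise at step $l$ is independent of $\mathbf X_0$ and the earlier noise, and these determine every $A_{i,l}$. The summands are thus square-integrable martingale differences. Since $\mathbb E[W_l^i(W_l^{i'})^{\mathrm T}]=\delta_{ii'}I$, we get

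$$
\mathbb ES_i=0,\qquad\mathbb E[S_iS_{i'}^{\mathrm T}]=\delta_{ii'}\overline A_{i,\infty}.
$$

By the strong law, $\overline A_{i,M}\to\overline A_{i,\infty}$ almost surely, and the limit is invertible by Proposition 3.3. So, almost surely for all large $M$, the normal equations for (2.1) give

$$
\xi_{i,M}=\sigma\sqrt{\Delta t}\;\overline A_{i,M}^{-1}\,\frac1M\sum_{m=1}^MS_i^m. \tag{A.2}
$$

The strong law now yields $\xi_{i,M}\to0$. By the central limit theorem, the vectors $M^{-1/2}\sum_mS_i^m$ converge jointly to independent $\mathcal N(0,\overline A_{i,\infty})$ vectors. Slutsky's theorem finishes the proof. ∎

Part (ii) needs one deterministic computation. Recall that $Z=(Z_i)_i$ and $P_i=I-a_ia_i^{\mathrm T}$.

**Lemma A.1.** Let $c_*^{\mathrm T}c_0>0$. For each $\tau\ge1$, the maps $b_i^\tau$ and $c^\tau$ are smooth near $Z$, and their values at $Z$ are $a_i$ and $c_*$. Their derivatives at $Z$ in a direction $E=(E_i)_i$ are

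$$
\dot c^\tau=\frac1N\sum_iE_i^{\mathrm T}a_i\quad(\tau\ge1),
\qquad
\dot b_i^\tau=\frac{P_iE_ic_*}{|c_*|^2}\quad(\tau\ge2).
$$

**Proof.** If $\lambda=c_*^{\mathrm T}c>0$, then $Z_ic=\lambda a_i\neq0$. Also $Z_i^{\mathrm T}a_i=c_*$. By induction, every sweep at $Y=Z$ returns $a_i$ and $c_*$ with no vanishing denominator, so the iterates are smooth nearby.

Take $c=c^{\tau-1}(Z)$, which is $c_*$ when $\tau\ge2$. The derivative of $x\mapsto x/|x|$ at $\lambda a_i$ is $P_i/\lambda$. Differentiate (2.3), using first $P_iZ_i=0$ and then $Z_i^{\mathrm T}P_i=0$:

$$
\begin{aligned}
\dot b_i^\tau&=\lambda^{-1}P_i\big(E_ic+Z_i\dot c^{\tau-1}\big)=\lambda^{-1}P_iE_ic,\\
\dot c^\tau&=\frac1N\sum_i\big(E_i^{\mathrm T}a_i+Z_i^{\mathrm T}\dot b_i^\tau\big)=\frac1N\sum_iE_i^{\mathrm T}a_i.
\end{aligned} \tag{A.3}
$$

These are the stated formulas. ∎

**Proof of Theorem 3.4(ii).** Let $s=1$. By part (i), $\widehat Z_M\to Z$ almost surely and $\sqrt M(\widehat Z_M-Z)\xrightarrow{d}\Xi=(\Xi_i)_i$. Continuity of the maps in Lemma A.1 gives consistency, and the delta method gives (3.2) and (3.3).

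Replacing $c_0$ by $-c_0$ changes the sign of every iterate. Since $-\Xi$ has the same law as $\Xi$, the case $s=-1$ follows. ∎

## Appendix B. Details and additional results

This appendix supports Remark 3.5. It is not used in the proof of Theorem 3.4.

### B.1 Bias at finite sample size

**Example B.1.** Take $N=L=2$, $d=p=1$, $\sigma=\Delta t=1$ and $\mu=\delta_0$. Let $\psi_1(x)=\kappa(1+\mathbf 1_{\{x>0\}})$ with $\kappa=2/\sqrt7$, and let $c_*$ be arbitrary. The two agents have the same initial drift, so $r_{12}(0)=0$ and $r_{12}(1)=W_0^2-W_0^1$.

The function $\psi_1$ is bounded, and its squared norm in $L^2(\rho_L)$ is $\frac12\kappa^2(1+\frac52)=1$. Its conditional variance at $l=1$ is positive and $\mathcal H$ is one-dimensional, so (3.1) holds. All the original hypotheses are therefore satisfied.

Let $B_m=\mathbf 1_{\{W_0^{2,m}>W_0^{1,m}\}}$ and $K=\sum_mB_m\sim\operatorname{Bin}(M,\frac12)$. The normal matrix is always invertible, and (A.2) reads

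$$
\xi_{1,M}=\frac{\sum_m\big[W_0^{1,m}+(1+B_m)W_1^{1,m}\big]}{\kappa(2M+3K)}.
$$

Since $\mathbb E[W_0^{1,m}\mid B_m]=(1-2B_m)/\sqrt\pi$, conditioning on $(B_m)_m$ gives

$$
\mathbb E\xi_{1,M}=\frac1{\kappa\sqrt\pi}\,\mathbb E\Big[\frac{M-2K}{2M+3K}\Big].
$$

The function in brackets is strictly convex in $K$ and vanishes at $\mathbb EK=M/2$. By Jensen's inequality, $\mathbb E\xi_{1,M}>0$ for every $M$.

### B.2 Nonnegative least squares

Under the constraint $b_i\ge0$, the vector $Y_ic^{\tau-1}$ in (2.3) is replaced by its entrywise positive part. Let $\Pi_i$ take the positive part of each coordinate $j$ with $a_{ij}=0$ and leave the other coordinates unchanged.

**Proposition B.2.** Assume the hypotheses of Theorem 3.4 and $c_*^{\mathrm T}c_0>0$. Then part (ii) holds for the constrained iterates, with the limit in (3.3) replaced by $|c_*|^{-2}P_i\Pi_i(\Xi_ic_*)$.

**Proof.** We use the directional form of the delta method, as in [Sha91]. Consider expansions $F(x+h)=F(x)+F'(h)+o(|h|)$ in which $F'$ is Lipschitz and positively homogeneous, but possibly nonlinear. Substituting one such expansion into another gives the chain rule. Taking $h=x_M-x$, multiplying by $\sqrt M$ and applying the continuous mapping theorem gives the delta method.

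The positive part has such an expansion at $\lambda a_i$ for $\lambda>0$, because $(\lambda a_i+h)_+=\lambda a_i+\Pi_i(h)$ for small $h$. In particular, the values of the iterates at $Z$ are unchanged. Moreover, $\Pi_i(h+ta_i)=\Pi_i(h)+ta_i$ for every real $t$, and $Z_i\dot c^{\tau-1}$ is a multiple of $a_i$. The first line of (A.3) thus becomes

$$
\dot b_i^\tau=\lambda^{-1}P_i\Pi_i\big(E_ic+Z_i\dot c^{\tau-1}\big)=\lambda^{-1}P_i\Pi_i(E_ic).
$$

The second line is unchanged, and we conclude as in Appendix A.2. ∎

If all entries of $a_i$ are positive, this limit is (3.3). If $a_{ij}=0$ and $\sigma>0$, its $j$th coordinate is the positive part of a nondegenerate centered Gaussian variable, so the limit is not Gaussian.
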